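# Near-Optimal Control of Evolutionary Dynamics and the Value of Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to spread a novel state over a whole network, quickly and cheaply, in the controlled evolutionary dynamics of Zino, Como, and Fagnani. The weighted network and the set of controllable nodes are arbitrary. The novel state is initially absent and has no evolutionary disadvantage. Suppose that some policy, possibly using the entire history, has expected spreading time at most $\tau$ and expected cost at most $\kappa$, where $\kappa\ge4$. We prove that a constant control then attains time $O(\tau\log\kappa)$ and cost $O(\kappa\log\kappa)$. Complete graphs show that neither logarithm can be removed for open-loop policies. We then give a feedback law, built from one fixed weight per node and one common gain, that attains cost $O(\kappa)$ and time $O(\tau\log\log\kappa)$. Given the $n$-node model and the pair $(\tau,\kappa)$, the weights are found with high probability from $O(n)$ simulations and one convex program with $O(n)$ variables. The constants in all these upper bounds are absolute.

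## I. Introduction

Much of the theory of spreading processes on networks is motivated by intervention. One wants to know where to introduce an innovation [2], or how to allocate treatment during an epidemic [3]. In evolutionary dynamics [4], a novel state competes with a resident one, and a node that has been won can be lost again. For such models, absorption times [5] and the choice of an initial set of mutants [6] have been studied in detail.

Zino, Como, and Fagnani [1] added a controller that introduces the novel state over time, at a cost. They bounded the spreading time in terms of the cuts of the network. From three families of examples, they distinguished networks that are easy to control with constant inputs, easy only with feedback, and hard under any policy. They proposed two directions for further work: finding an optimal policy, and using knowledge of the network to target central nodes.

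The optimal policy solves a decision problem with $2^n$ states. To our knowledge, no tractable policy was known to be close to it on general networks. The closest result is due to Banerjee, Gopalan, Das, and Shakkottai [7]. For irreversible infection, they proved that uniformly random seeding is optimal up to logarithmic factors on rings, grids, and random geometric graphs, and they left general graphs open. Adaptive and static seeding have also been compared in influence maximization [8]–[10]. There, activation is permanent and the objective is the expected size of a cascade. With deterministic delays and seeds chosen in advance, minimizing the time to reach all nodes is the asymmetric $k$-center problem, which has an $O(\log^*n)$ approximation [11].

In this paper, we compare simple policies with all history-dependent policies on every weighted network. We assume only that the novel state is initially absent and is not disadvantaged. Suppose that some policy attains expected time $\tau$ and expected cost $\kappa\ge4$. Our results are the following.

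1. A constant control on the same set of admissible nodes loses only a factor $O(\log\kappa)$ in time and in cost (Theorem 2). This is the exact worst-case order (Proposition 3). Hence, when the budget is bounded, feedback improves on the best constant control by at most a constant factor, whatever the size of the network.
2. A feedback law with fixed node weights loses a constant factor in cost and a factor $O(\log\log\kappa)$ in time (Theorem 3).
3. Given the model and $(\tau,\kappa)$, suitable weights are obtained with high probability by simulation and convex optimization (Theorem 4). On vertex-transitive networks in which every node is controllable, uniform weights suffice (Corollary 3).

The analysis uses the classical graphical construction of additive processes [12] and rests on two observations. First, a policy knows only the past, whereas the descendants of a seed depend only on the future. If a fixed schedule of seeds is built *backward in time*, then the only part of it needed to bound the benefit of an extra seed lies in that seed's future. The bound therefore holds for adaptively chosen seeds too. Second, if a policy succeeds with few seeds, then the ancestors of those seeds would have taken over the network with no control at all. It is enough to convert these few ancestors, and this removes the dependence on $n$.

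Several ingredients have relatives elsewhere. Our threshold rule resembles those used for prophet inequalities [13] and the depletion argument of [10]. Covering the seeds of another solution is the idea behind [11]. Our gain has the form of the step size in [14], and sampling ancestor sets is standard in influence maximization [15].

Section II presents the model, and Section III contains the general analysis. Sections IV and V treat constant and feedback policies, respectively. Section VI discusses the results. The Appendix contains the proof of Theorem 4.

### A. Notation

We write $\mathbf 0$ and $\mathbf 1$ for the all-zero and all-one vectors, and $1_E$ for the indicator of an event $E$. The set of probability vectors supported in $\mathcal S$ is $\mathcal P(\mathcal S)$. Logarithms written $\log$ are in base $2$. We set $0^{-1/2}=\infty$ and $0\cdot\infty=0$. The letter $C$ denotes an absolute constant, which may change from one statement to another.

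## II. The Model

**Weighted graph.** The node set is $\mathcal V=\{1,\dots,n\}$, and $W\in\mathbb R_+^{n\times n}$ is a weight matrix with zero diagonal. Unlike [1], we require neither symmetry nor connectedness. A nonempty set $\mathcal U\subseteq\mathcal V$ of controllable nodes is fixed. The state $X_i(t)$ of node $i$ is $0$ (original) or $1$ (novel), and paths are right-continuous. A parameter $\beta$ measures the advantage of the novel state.

**Assumption 1.** We have $1/2\le\beta\le1$ and, unless stated otherwise, $X(0)=\mathbf 0$.

**Spreading mechanism.** For each ordered pair $(i,j)$, node $i$ receives *interactions* from node $j$ according to an independent Poisson process of rate $\beta W_{ij}$. Each interaction is independently neutral, with probability $(1-\beta)/\beta$, or else selective. A neutral interaction replaces $X_i$ by $X_j$. A selective one replaces $X_i$ by $\max\{X_i,X_j\}$.

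**Exogenous control.** Each node $i$ carries an independent unit-intensity Poisson process $\Pi_i$ on $\mathbb R_+^2$. A *policy* is a locally integrable process $U(t)\in\mathbb R_+^n$ that vanishes outside $\mathcal U$. It must be predictable with respect to the history of the interactions, the processes $\Pi_i$, and any independent randomization. A point $(t,z)\in\Pi_i$ with $z\le U_i(t)$ produces a *seed* $(i,t)$, which sets $X_i(t)=1$. A policy is *open-loop* if $U$ is deterministic, and *constant* if it is also independent of $t$.

In configuration $x$, node $i$ thus switches to $1$ and to $0$ at the respective rates
$$
(1-x_i)\big(\beta(Wx)_i+U_i(t)\big),\qquad x_i(1-\beta)\big(W(\mathbf 1-x)\big)_i .
$$
These are the rates of [1]. The *spreading time* and the *control cost* are
$$
T=\inf\{t\ge0:X(t)=\mathbf 1\},\qquad J=\int_0^T\mathbf 1^\top U(t)\,dt .
$$
Since $\mathbf 1$ is absorbing, a policy may be switched off at time $T$. Its expected total number of seeds is then $\mathbb E[J]$.

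**Definition 1.** A pair $(\tau,\kappa)$, with $\tau>0$ and $\kappa\ge4$, is *achievable* if some policy satisfies $\mathbb E[T]\le\tau$ and $\mathbb E[J]\le\kappa$.

**Remark 1.** The model includes the continuous-time birth–death Moran process with fitness $r\ge1$ and dispersal matrix $P$. Take $\beta=r/(1+r)$ and $W_{ij}=(1+r)P_{ji}$ for $i\neq j$. The cases $\beta=1/2$ and $\beta=1$ are the voter model and irreversible infection, respectively.

For $s\le t$, consider the uncontrolled dynamics driven by the interactions in $(s,t]$. Let $\mathcal A^v_{s,t}$ be the set of nodes $i$ such that, if only $i$ is in state $1$ at time $s$, then $v$ is in state $1$ at time $t$. We call these nodes *ancestors*, and we say that $(i,s)$ *reaches* $(v,t)$ if $i\in\mathcal A^v_{s,t}$.

Every interaction commutes with the entrywise maximum of configurations. Consequently, under any policy,
$$
X_v(t)=1\iff
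\begin{cases}
X_i(s)=1\text{ for some }i\in\mathcal A^v_{s,t},\ \text{ or}\\
\text{some seed }(i,r)\text{ with }s<r\le t\text{ reaches }(v,t).
\end{cases}\tag{1}
$$
In particular, $X$ is increasing in the initial configuration and in the set of seeds. Moreover, for $r\le s\le t$,
$$
j\in\mathcal A^v_{s,t}\ \Longrightarrow\ \mathcal A^j_{r,s}\subseteq\mathcal A^v_{r,t}.\tag{2}
$$
Since $\mathbf 1$ is absorbing, $\mathcal A^v_{s,t}$ is never empty. We denote its smallest element by $a^v_{s,t}$.

Fix a length $H>0$. The *exposure* of node $v$ to a vector $w\in\mathcal P(\mathcal U)$ is
$$
\ell_v(w)=\frac1H\int_0^H\sum_{i\in\mathcal A^v_{s,H}}w_i\,ds .
$$
Under the constant control $Rw/H$, and given the interactions, the probability that no seed in $(0,H]$ reaches $(v,H)$ is $e^{-R\ell_v(w)}$.

A *founder set* is a subset of $\mathcal V$ that meets $\mathcal A^v_{0,H}$ for every $v$. If all its nodes are in state $1$ at time $0$, then $X(H)=\mathbf 1$. Let $F_H$ be the least size of a founder set.

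**Definition 2.** Let $w\in\mathcal P(\mathcal U)$, $H,Q>0$, and $M\ge1$. We call $(w,H,Q,M)$ a *certificate* if the following conditions hold.

- **(a)** There is an event $\Gamma$, determined by the interactions in $(0,H]$ and by an independent auxiliary variable uniform on $[0,1]$, such that
$$
\mathbb P[\Gamma]\ge\tfrac12,\qquad \mathbb E\big[(Q\ell_v(w))^{-1/2}\,\big|\,\Gamma\big]\le1\quad\text{for all }v\in\mathcal V .
$$
- **(b)** $\mathbb P[F_H\le M]\ge7/8$.

Both conditions concern the uncontrolled dynamics only. It is important that the same event $\Gamma$ serves all nodes.

## III. General Performance Analysis

We first show that a certificate guarantees fast spread. We then show that every achievable pair yields a certificate.

### A. Performance Guarantees

Fix a certificate $(w,H,Q,M)$. Call $((k-1)H,kH]$ the $k$th *window*, and give each window its own auxiliary variable. A window is *favorable* if its copy of $\Gamma$ occurs. Let $g_k$ be the number of favorable windows among the first $k$, and let $\mathcal H$ be the $\sigma$-algebra generated by $(g_k)_{k\ge0}$.

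Given numbers $R_0,R_1,\ldots\ge Q$, define
$$
\delta_0=1,\qquad\delta_{j+1}=\delta_j\,(Q/R_j)^{1/2}.\tag{3}
$$

**Proposition 1.** Let $Y$ be the process that starts from $\mathbf 0$ and uses the control $R_{g_{k-1}}w/H$ in window $k$.

- **(i)** For all $v$, all $k\ge0$, and all $t\ge kH$, we have $\mathbb P[Y_v(t)=0\mid\mathcal H]\le\delta_{g_k}$.
- **(ii)** If $\delta_j\le1/(8M)$ and $L=16j$, then $\mathbb P[Y((L+1)H)=\mathbf 1]\ge5/8$.

*Proof.* (i) Given $\mathcal H$, the control is deterministic and the windows remain independent. By (1), $Y_v(t)=0$ forces the node $a^v_{kH,t}$ to be in state $0$ at time $kH$. This node is conditionally independent of $Y(kH)$. Hence the bound at time $kH$ implies the same bound at all later times.

We prove the bound at time $kH$ by induction. It is trivial for $k=0$. If window $k$ is not favorable, it follows from the previous paragraph.

Suppose that window $k$ is favorable, and put $j=g_{k-1}$. The event $Y_v(kH)=0$ requires that $a^v_{(k-1)H,kH}$ be in state $0$ at time $(k-1)H$, and that no seed of window $k$ reach $(v,kH)$. Given $\mathcal H$ and the interactions of window $k$, these two events are independent. The first has probability at most $\delta_j$. Since $e^{-x}\le x^{-1/2}$, the second has probability
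$$
e^{-R_j\ell_v(w)}\le(Q/R_j)^{1/2}\,(Q\ell_v(w))^{-1/2},
$$
where the exposure refers to window $k$. Averaging and using condition (a) gives the bound $\delta_{j+1}$.

(ii) The index of the $j$th favorable window has mean at most $2j$. Markov's inequality gives $\mathbb P[g_L<j]\le1/8$. By (i),
$$
\mathbb P[Y_v(LH)=0,\ g_L\ge j]\le\delta_j\quad\text{for all }v.\tag{4}
$$
Let $\mathcal S$ be a smallest founder set of window $L+1$, chosen by a fixed rule. It is independent of $(Y(LH),g_L)$, and $\mathbb P[|\mathcal S|>M]\le1/8$. By (4), the probability that $g_L\ge j$, $|\mathcal S|\le M$, and some node of $\mathcal S$ is in state $0$ at time $LH$ is at most $M\delta_j\le1/8$. Outside these three events, $Y((L+1)H)=\mathbf 1$. ∎

### B. Fundamental Performance Limitation

A *schedule* is a finite list of points of $\mathcal U\times\mathbb R_+$, possibly with repetitions. It *misses* $(v,h)$ if none of its points reaches $(v,h)$. The next lemma is the key step of the paper.

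**Lemma 1.** Consider a policy with $\mathbb E[J]\le\kappa$. For every $h>0$ and every integer $m\ge1$, there is a random schedule $\Sigma$ of $m$ points of $\mathcal U\times[0,h]$, independent of the dynamics, such that
$$
\mathbb P[T\le h,\ \Sigma\text{ misses }(v,h)]\le\kappa/m\quad\text{for all }v\in\mathcal V.\tag{5}
$$

*Proof.* Switch the policy off at time $T$. Fix $\mu\in\mathcal P(\mathcal V)$, and let $V$ be an independent node with law $\mu$. For a deterministic schedule $\Sigma$, put
$$
p_\Sigma(i,s)=\mathbb P[(i,s)\text{ reaches }(V,h),\ \Sigma\text{ misses }(V,h)].
$$
This function is continuous in $s$, because a short interval is unlikely to contain an interaction.

Start from the empty schedule. As long as some $(i,s)\in\mathcal U\times[0,h]$ satisfies $p_\Sigma(i,s)\ge1/m$, add such a point with the *largest* possible $s$. Each addition lowers the probability of missing $(V,h)$ by at least $1/m$. The procedure therefore stops after at most $m$ steps. Let $\Sigma$ be the resulting schedule.

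Since $p_\Sigma$ can only decrease as points are added, the chosen times are nonincreasing. Thus, for every $s$, the points of $\Sigma$ with time at least $s$ form an initial segment $\Sigma^s$ of the construction. After that segment, the procedure either stopped or chose a time smaller than $s$. In both cases,
$$
p_{\Sigma^s}(i,s)<1/m\quad\text{for all }(i,s)\in\mathcal U\times[0,h].\tag{6}
$$

Let $E(i,s)$ be the event that $(i,s)$ reaches $(V,h)$ while $\Sigma^s$ misses it. This event depends only on $V$ and on the interactions after time $s$.

Suppose that $T\le h$ and that $\Sigma$ misses $(V,h)$. By (1), some seed $(i,s)$ of the policy reaches $(V,h)$, so $E(i,s)$ occurs for that seed. The time of the $k$th seed is a stopping time, and its node is known at that time. Apply the strong Markov property of the interactions together with (6). Given that the $k$th seed occurs by time $h$, its event $E(i,s)$ has probability at most $1/m$. Summing over $k$ gives
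$$
\sum_v\mu_v\,\mathbb P[T\le h,\ \Sigma\text{ misses }(v,h)]\le\kappa/m.\tag{7}
$$
Adding arbitrary points preserves (7), so we may assume that $\Sigma$ has exactly $m$ points.

As $\Sigma$ ranges over $(\mathcal U\times[0,h])^m$, the vectors of probabilities in (7) form a compact subset of $\mathbb R^n$. For every $\mu$, one of these vectors satisfies (7). By the minimax theorem, some convex combination of them has all entries at most $\kappa/m$. This combination defines the random schedule. ∎

We now turn these schedules into a single vector, which depends neither on time nor on $m$.

**Proposition 2.** Let $(\tau,\kappa)$ be achievable and let $0<\gamma<1$. Let $H\ge4\tau/\gamma$ and $Q\ge10^4\kappa/\gamma^2$. There exist $w\in\mathcal P(\mathcal U)$ and an event $\Gamma$, determined by the interactions in $(0,H]$, such that
$$
\mathbb P[\Gamma]\ge1-\gamma,\qquad\mathbb E\big[(Q\ell_v(w))^{-1/2}1_\Gamma\big]\le\gamma\quad\text{for all }v.\tag{8}
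$$

*Proof.* Put $h=H/2$. Let $\mathcal I$ be the $\sigma$-algebra of the interactions in $(0,H]$, and let $D$ be independent and uniform on $[0,h]$. At time $D$, start from $\mathbf 0$ a copy of a policy achieving $(\tau,\kappa)$, driven by the interactions after $D$. Let $E$ be the event that it arrives at $\mathbf 1$ by time $D+h$. Define
$$
\Gamma=\big\{\mathbb P[E\mid\mathcal I]\ge1/2\big\}.
$$
Two applications of Markov's inequality give $\mathbb P[\Gamma^c]\le2\,\mathbb P[E^c]\le2\tau/h\le\gamma$.

Fix $m$, and take an independent schedule $\Sigma$ from Lemma 1. Let $w^{(m)}_i$ be the expected fraction of its points located at node $i$. Let $N_v$ count the points $(i,s)$ of $\Sigma$ for which $(i,s+D)$ reaches $(v,H)$.

By (2), $N_v=0$ implies that the shifted schedule misses $(a^v_{D+h,H},D+h)$. Given $D$, the node $a^v_{D+h,H}$ is independent of $\Sigma$ and of everything that happens up to time $D+h$. Hence (5) yields
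$$
\mathbb P[E,\ N_v=0]\le\kappa/m .
$$
Each shifted time $s+D$ has density at most $1/h$ on $[0,H]$, so
$$
\mathbb E[N_v\mid\mathcal I]\le2m\,\ell_v(w^{(m)}).
$$
On the event $\Gamma\cap\{\ell_v(w^{(m)})\le1/(8m)\}$, we therefore have $\mathbb P[E,\ N_v=0\mid\mathcal I]\ge1/2-1/4$. It follows that
$$
\mathbb P\big[\Gamma,\ \ell_v(w^{(m)})\le1/(8m)\big]\le4\kappa/m.\tag{9}
$$

The event $\Gamma$ does not depend on $m$. Put
$$
m_k=4^k\lceil\kappa\rceil,\qquad w=\sum_{k\ge1}2^{-k}w^{(m_k)},\qquad Z_v=\big(\lceil\kappa\rceil\,\ell_v(w)\big)^{-1/2}.
$$
Since $\ell_v(w)\ge2^{-k}\ell_v(w^{(m_k)})$, inequality (9) gives
$$
\mathbb P\big[\Gamma,\ Z_v\ge8^{(k+1)/2}\big]\le4^{1-k}\quad\text{for all }k\ge1 .
$$
Thus $Z_v$ is almost surely finite on $\Gamma$, and
$$
\mathbb E[Z_v1_\Gamma]\le8+\sum_{k\ge1}8^{(k+2)/2}\,4^{1-k}=8+32\sum_{k\ge1}2^{-k/2}<86 .
$$
Finally, $\lceil\kappa\rceil\le5\kappa/4$ gives $86\,(\lceil\kappa\rceil/Q)^{1/2}\le\gamma$, which proves (8). ∎

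**Theorem 1.** Let $(\tau,\kappa)$ be achievable, $H\ge16\tau$, and $Q\ge4\cdot10^4\kappa$. Then there is $w\in\mathcal P(\mathcal U)$ such that $(w,H,Q,16\kappa)$ is a certificate.

*Proof.* Condition (a) follows from Proposition 2 with $\gamma=1/2$.

For (b), run a policy achieving $(\tau,\kappa)$, switched off at time $T$. By Markov's inequality, with probability at least $7/8$ it has $T\le H$ and uses at most $16\kappa$ seeds. On this event, every $(v,H)$ is reached by some seed $(i,s)$, and then $a^i_{0,s}\in\mathcal A^v_{0,H}$ by (2). The nodes $a^i_{0,s}$, one for each seed, thus form a founder set of size at most $16\kappa$. ∎

## IV. Constant Control Policies

We now determine how much is lost by giving up feedback.

### A. Arbitrary Networks

**Theorem 2.** Let $(\tau,\kappa)$ be achievable and let $2\le K\le\kappa$. There is a constant policy, supported on at most $CK\kappa\log_K\kappa$ nodes of $\mathcal U$, such that
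$$
\mathbb E[T]\le C\tau\log_K\kappa,\qquad\mathbb E[J]\le CK\kappa\log_K\kappa .\tag{10}
$$

*Proof.* Take the certificate of Theorem 1 with $H=16\tau$, $Q=4\cdot10^4\kappa$, and $M=16\kappa$. Let $Y$ be the process of Proposition 1 with all $R_j$ equal to $KQ$, so that $\delta_j=K^{-j/2}$. Put
$$
j=\lceil2\log_K(8M)\rceil,\qquad L=16j,\qquad m=\lceil2KQL\rceil .
$$
Draw $m$ nodes independently with law $w$. Let $X$ use the constant control that assigns rate $1/(LH)$ to each draw.

Fix $v$, and let $\theta_i\in[0,1]$ be the fraction of times $s\in[0,LH]$ at which $i\in\mathcal A^v_{s,LH}$. Condition on the interactions and the auxiliary variables, and average over the draws and the seeds. The probability that $X_v(LH)=0$ is then
$$
\Big(\sum_iw_ie^{-\theta_i}\Big)^m\le\big(1-\tfrac12w^\top\theta\big)^m\le e^{-KQL\,w^\top\theta}.
$$
The last expression is the corresponding probability for $Y$. Hence (4) also holds for $X$, and the proof of Proposition 1(ii) gives $\mathbb P[T\le(L+1)H]\ge5/8$.

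Fix an outcome of the draws for which this bound holds. By monotonicity, it holds from every initial configuration. Applying it to consecutive intervals gives
$$
\mathbb E[T]\le\tfrac85(L+1)H\le2LH,\qquad\mathbb E[J]=\frac m{LH}\,\mathbb E[T]\le2m .
$$
Since $L\le C\log_K\kappa$, the claim follows. ∎

The choice $K=2$ loses a factor $O(\log\kappa)$ in both indices. The choice $K=\max\{2,\kappa^\varepsilon\}$, with $0<\varepsilon\le1$, loses only $O(1/\varepsilon)$ in time. For a bounded budget, Theorem 2 reads as follows.

**Corollary 1.** Consider a sequence of models satisfying Assumption 1. Suppose that some policies attain expected spreading times $\tau_n$ with uniformly bounded expected cost. Then constant policies, on a uniformly bounded number of controllable nodes, attain expected times $O(\tau_n)$ with uniformly bounded expected cost.

**Remark 2.** For $K=2$, the total rate of the control constructed above is at most $5Q/H$. Theorem 1 allows any $H\ge16\tau$. At the price of a larger $C$, the total rate can therefore be made at most $\kappa/\tau$.

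### B. Complete Graphs

The two bounds in (10) cannot both be improved by more than a constant factor, even in the undirected setting of [1].

We use the following consequence of [1, Corollary 6]. Let $W$ be symmetric and connected, with $\mathcal U=\mathcal V$ and $\beta>1/2$. Let $\phi(a)$ be the least total weight of the links leaving a set of $a$ nodes. For every $k>0$, there is a feedback policy with
$$
\mathbb E[T]\le\frac1{2\beta-1}\Big(\frac1k+\sum_{a=1}^{n-1}\frac1{\max\{\phi(a),k\}}\Big),\qquad
\mathbb E[J]\le\frac{1+|\{1\le a<n:\phi(a)<k\}|}{2\beta-1}.\tag{11}
$$

**Proposition 3.** Fix $\beta\in(1/2,1]$ and integers $2\le K\le k$. Let $n=Kk$, $\mathcal U=\mathcal V$, and $W_{ij}=1/n$ for $i\ne j$. Then the pair
$$
\tau=\frac{5+4\ln K}{2\beta-1},\qquad\kappa=\frac{5k}{2\beta-1}
$$
is achievable. Moreover, for some $c_\beta>0$ depending only on $\beta$, every open-loop policy satisfies
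$$
\mathbb E[T]\ge c_\beta\,\tau\log_K\kappa\qquad\text{or}\qquad\mathbb E[J]\ge c_\beta\,K\kappa\log\kappa .
$$

*Proof.* Here $\phi(a)=a(n-a)/n\ge\frac12\min\{a,n-a\}$. Hence $\phi(a)<k$ for at most $4k$ values of $a$. The sum in (11) is at most
$$
2\sum_{a=1}^n\min\{1/k,\,2/a\}\le4+4\ln K .
$$
This proves achievability.

For an open-loop policy, let $c_i(t)=\int_0^tU_i(s)\,ds$. Choose $t_*$ such that $t_*+\frac1n\sum_ic_i(t_*)=\ln n$. Node $i$ receives no interaction and no seed up to time $t_*$ with probability at least $e^{-t_*-c_i(t_*)}$. These $n$ events are independent. By convexity, their probabilities sum to at least $1$.

Consequently, $\mathbb P[T>t_*]\ge1-1/e$. On this event, $T+J/n\ge\ln n$. Thus
$$
\mathbb E[T]+\mathbb E[J]/n\ge0.6\ln n.\tag{12}
$$
So either $\mathbb E[T]\ge0.3\ln n$ or $\mathbb E[J]\ge0.3\,n\ln n$. Up to factors depending only on $\beta$, these two quantities dominate $\tau\log_K\kappa$ and $K\kappa\log\kappa$, respectively. ∎

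**Remark 3.** Each of the two logarithms obtained for $K=2$ is necessary on its own. Suppose first that open-loop policies may spend $A\kappa\log\kappa$, for a constant $A$. Proposition 3 with a constant $K>A/c_\beta$ then forces a time of order $\tau\log\kappa$. Next, let $k\to\infty$ in (11) on the complete graph, with $n$ fixed. The cost $\kappa=n/(2\beta-1)$ is then achievable with arbitrarily small $\tau$. By (12), every open-loop policy with $\mathbb E[T]\le0.3\ln n$ has expected cost at least $0.3\,n\ln n$.

## V. Feedback Control Policies

A constant control wastes most of its effort on nodes that are already in state $1$. We now switch those nodes off and use the savings to raise a common gain.

Fix a certificate $(w,H,Q,M)$. For $t$ in window $k$, define
$$
I(t)=\frac1H\int_{(k-1)H}^tw^\top\big(\mathbf 1-X(s)\big)\,ds,\qquad
U_i(t)=\frac{2^{12}Q}{H}\,w_i\big(1-X_i(t^-)\big)\,I(t)^{-1/2}.\tag{13}
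$$
Each node uses only its weight, its own state, and the scalar $I(t)\in[0,1]$. If $w_i(1-X_i(t^-))>0$, then $I(t)>0$, so the rates are finite. The total rate is $2^{12}Q\,\dot I/\sqrt I$, and therefore
$$
\int_{(k-1)H}^{kH}\mathbf 1^\top U(t)\,dt=2^{13}Q\sqrt{I(kH)}.\tag{14}
$$
In particular, $U$ is locally integrable.

**Theorem 3.** For every certificate $(w,H,Q,M)$, the policy (13) satisfies
$$
\mathbb E[J]\le CQ,\qquad\mathbb E[T]\le CH\log\log(8M).
$$
Consequently, for every achievable pair $(\tau,\kappa)$, some policy of the form (13) satisfies
$$
\mathbb E[J]\le C\kappa,\qquad\mathbb E[T]\le C\tau\log\log\kappa .\tag{15}
$$

*Proof.* We construct all processes from the same interactions and the same $\Pi_i$. Interactions preserve the order of two configurations. Thus $X\ge Y$ persists as long as every seed of $Y$ either is a seed of $X$ or falls on a node where $X$ already equals $1$.

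*Cost.* Since $I\le1$, the process $X$ dominates the process of Proposition 1 with all $R_j$ equal to $2^{12}Q$. For that choice, $\delta_j=2^{-6j}$. Part (i) gives
$$
\mathbb E[I(kH)]\le\mathbb E\big[2^{-6g_{k-1}}\big]\le(65/128)^{k-1}\le(9/16)^{k-1}.
$$
By (14) and Jensen's inequality,
$$
\mathbb E[J]\le2^{13}Q\sum_{k\ge1}(3/4)^{k-1}=2^{15}Q .
$$

*Time.* Now let $Y$ be the process of Proposition 1 with $R_j=2^{12}Q\,\delta_j^{-1/4}$. Then (3) becomes $\delta_{j+1}=2^{-6}\delta_j^{9/8}$. By induction,
$$
\delta_j\le2^{-6j},\qquad\delta_j\le2^{-(9/8)^j}\qquad\text{for all }j\ge1.\tag{16}
$$

Define $I^Y$ as in (13), with $Y$ in place of $X$. Say that window $k$ *overflows* if $I^Y(kH)>\delta_{g_{k-1}}^{1/2}$. This is impossible when $g_{k-1}=0$.

Proposition 1(i) gives $\mathbb E[I^Y(kH)\mid\mathcal H]\le\delta_{g_{k-1}}$. Hence, when $g_{k-1}=j\ge1$, the conditional probability of overflow is at most $\delta_j^{1/2}\le8^{-j}$. For each $j$, the expected number of windows with $g_{k-1}=j$ is $1/\mathbb P[\Gamma]\le2$. Therefore
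$$
\mathbb P[\text{some window overflows}]\le2\sum_{j\ge1}8^{-j}=2/7 .
$$

We claim that $X\ge Y$ at all times if no window overflows. We argue by induction over the successive interactions and seeds. Suppose that $X\ge Y$ before a time $t$ in window $k$, and that $(i,t)$ is a seed of $Y$. Put $j=g_{k-1}$. Then
$$
I(t)\le I^Y(t)\le I^Y(kH)\le\delta_j^{1/2}.
$$
If $X_i(t^-)=0$, it follows that $U_i(t)\ge R_jw_i/H$, so $(i,t)$ is also a seed of $X$. This proves the claim.

Take $j=\lceil\log_{9/8}\log(8M)\rceil$. By (16), $\delta_j\le1/(8M)$. Proposition 1(ii) then gives
$$
\mathbb P[T\le(16j+1)H]\ge\tfrac58-\tfrac27>\tfrac13 .
$$
The argument is valid for every initial configuration of $X$, and the policy (13) restarts at the beginning of each window. Hence $\mathbb E[T]\le3(16j+1)H$. Finally, (15) follows from Theorem 1. ∎

Theorems 1 and 3 describe the optimal trade-off in terms of the uncontrolled dynamics. Let $T^*(\kappa)$ be the infimum of $\mathbb E[T]$ over all policies with $\mathbb E[J]\le\kappa$. Let $H^*(\kappa)$ be the infimum of the lengths $H$ for which some $(w,H,\kappa,\kappa)$ is a certificate. A certificate remains one when $Q$ or $M$ increases, so we obtain the following result.

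**Corollary 2.** For every model satisfying Assumption 1 and every $\kappa\ge4$,
$$
H^*(C\kappa)\le C\,T^*(\kappa),\qquad T^*(C\kappa)\le C\,H^*(\kappa)\log\log\kappa .
$$

### A. Computing the Weights

The vector in Theorem 1 was derived from an unknown policy. We now find suitable weights without that policy. Given $(\tau,\kappa)$, set
$$
\gamma=1/70,\qquad H=4\tau/\gamma,\qquad Q=10^4\kappa/\gamma^2,\qquad N=3n/\gamma^2 .
$$

For nonempty $\mathcal S\subseteq\mathcal V$, let $\mathcal N(\mathcal S)$ consist of the vectors in $\mathcal P(\mathcal S)$ whose entries on $\mathcal S$ are positive multiples of $1/(2|\mathcal S|)$. It has at most $4^n$ elements. Every $p\in\mathcal P(\mathcal S)$ can be *rounded* to some $p'\in\mathcal N(\mathcal S)$ with $p'\ge p/2$. Indeed, take the entries $(\lfloor|\mathcal S|p_i\rfloor+1)/(2|\mathcal S|)$ and add the missing mass to one of them.

The procedure has three steps.

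1. Simulate the interactions of $N$ independent windows. For window $k$, record the linear functions $\ell_v^{(k)}(\cdot)$, $v\in\mathcal V$.
2. Solve, to additive accuracy $\gamma$, the program
$$
\min_{w\in\mathcal P(\mathcal U),\ y\in[0,1]^N}\ \ \max_{v\in\mathcal V}\ \ \frac1N\sum_{k=1}^N\Big(1-y_k+y_k^{3/2}\big(Q\ell_v^{(k)}(w)\big)^{-1/2}\Big).\tag{17}
$$
3. Round the resulting weights to a vector in $\mathcal N(\mathcal U)$.

The function $(y,x)\mapsto y^{3/2}x^{-1/2}$ is the perspective of $y^{3/2}$. Hence (17) is a convex program, and it has $O(n)$ variables. A window contains $\beta H\,\mathbf 1^\top W\mathbf 1$ interactions on average. Processing them backward in time takes $O(n)$ arithmetic operations per interaction, plus $O(n^2)$ per window.

**Theorem 4.** If $(\tau,\kappa)$ is achievable, then with probability at least $1-e^{-n}$ the procedure returns a vector $w$ such that $(w,H,Q,16\kappa)$ is a certificate. In that case, the policy (13) satisfies (15).

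The proof is given in the Appendix.

### B. Vertex-Transitive Networks

On rings, tori, hypercubes, and other symmetric networks, the weights need not be computed.

**Corollary 3.** Suppose that $\mathcal U=\mathcal V$ and that the permutations preserving $W$ act transitively on $\mathcal V$. Let $(\tau,\kappa)$ be achievable. Then the policy (13) with $w=\mathbf 1/n$, $H=16\tau$, and $Q=16\cdot10^4\kappa$ satisfies (15).

*Proof.* Apply Proposition 2 with $\gamma=1/4$. Relabeling the nodes by a symmetry $\sigma$ gives another pair $(w^\sigma,\Gamma^\sigma)$ satisfying (8). The average of the vectors $w^\sigma$ is $\mathbf 1/n$. Let $y$ be the average of the indicators $1_{\Gamma^\sigma}$. Convexity gives
$$
\mathbb E\big[y^{3/2}(Q\ell_v(\mathbf 1/n))^{-1/2}\big]\le\tfrac14,\qquad\mathbb E[y^{3/2}]\ge(3/4)^{3/2}>\tfrac12 .
$$
So condition (a) holds for the event that the auxiliary variable is smaller than $y^{3/2}$. Condition (b) does not involve $w$, and it holds with $M=16\kappa$ by Theorem 1. Theorem 3 now applies. ∎

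## VI. Discussion and Conclusion

For a novel state with no evolutionary disadvantage, we have compared two simple classes of policies with the optimal one on every network. Relative to any achievable pair $(\tau,\kappa)$, the losses are as follows.

| Policy | Factor in time | Factor in cost |
|---|---|---|
| Best constant control | $O(\log\kappa)$ | $O(\log\kappa)$ |
| Weighted feedback law (13) | $O(\log\log\kappa)$ | $O(1)$ |

The first row is sharp, and complete graphs attain it.

These results clarify the classification in [1]. By Corollary 1, if the budget is bounded and both kinds of policy may use the same nodes, no family of networks admits fast spread only with feedback. This agrees with the stochastic block model of [1], where the lower bound concerns controls confined to one community. In that example, feedback compensates for not knowing where the communities are. When the network is known, program (17) provides a node centrality of the kind suggested in [1], together with a guarantee against all policies.

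Some limitations remain. Our constants are large and have not been optimized. The law (13) controls the total cost but places no bound on the instantaneous rate. We do not know whether the factor $\log\log\kappa$ is necessary for policies of this form. We also do not know whether, on general undirected networks, a comparable guarantee is possible with no knowledge of $W$.

## Appendix

### A. A Separation Lemma

**Lemma 2.** Let $f=(f_1,\dots,f_n)$ be a random vector with entries in $[0,\infty]$. Suppose that $\mathbb E[\min\{1,\mu^\top f\}]\le\alpha$ for all $\mu\in\mathcal N(\mathcal V)$. Then, for every $\alpha'>2\alpha$, there is a $[0,1]$-valued function $y$ of $f$ such that
$$
\mathbb E[1-y+yf_v]\le\alpha'\quad\text{for all }v.
$$

*Proof.* Let $\mathcal C\subseteq\mathbb R^n$ consist of the vectors $(\mathbb E[1-y+yf_v])_v$, where $y$ ranges over the $[0,1]$-valued functions of $f$ for which all $yf_v$ are bounded. This set is nonempty and convex.

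Suppose that $\mathcal C$ does not meet the open convex set $\{c:c_v<\alpha'\text{ for all }v\}$. The separation theorem then gives $\mu\in\mathcal P(\mathcal V)$ with $\mu^\top c\ge\alpha'$ for all $c\in\mathcal C$.

Round $\mu$ to $\mu'\in\mathcal N(\mathcal V)$, and let $y$ be the indicator of $\{\mu'^\top f\le1\}$. Then $yf_v\le2n$, so $y$ defines a vector $c\in\mathcal C$. This vector is nonnegative and satisfies
$$
\mu^\top c\le2\mu'^\top c=2\,\mathbb E[\min\{1,\mu'^\top f\}]\le2\alpha<\alpha',
$$
which is a contradiction. ∎

### B. Proof of Theorem 4

Put $f_v(w)=(Q\ell_v(w))^{-1/2}$ and
$$
\Psi(w,\mu)=\mathbb E\big[\min\{1,\mu^\top f(w)\}\big].
$$
Let $\widehat\Psi$ be the corresponding average over the $N$ simulated windows. Let $w^*$ be the vector given by Proposition 2. By (8), $\Psi(w^*,\mu)\le2\gamma$ for every $\mu\in\mathcal P(\mathcal V)$.

Consider the event that
$$
|\widehat\Psi(w,\mu)-\Psi(w,\mu)|\le\gamma\quad\text{for all }w\in\mathcal N(\mathcal U)\cup\{w^*\}\text{ and }\mu\in\mathcal N(\mathcal V).\tag{18}
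$$
By Hoeffding's inequality and a union bound, it fails with probability at most $4\cdot16^ne^{-2N\gamma^2}\le e^{-n}$. Assume from now on that (18) holds.

We first bound the optimal value of (17). We have $\widehat\Psi(w^*,\mu)\le3\gamma$ for all $\mu\in\mathcal N(\mathcal V)$. Apply Lemma 2 to the empirical distribution of $f(w^*)$, with $\alpha'=7\gamma$. Since $y^{3/2}\le y$, the optimal value is at most $7\gamma$. Step 2 therefore returns a pair $(\hat w,\hat y)$ with value at most $8\gamma$.

For $y\in[0,1]$ and $x\in[0,\infty]$,
$$
1-y+y^{3/2}x\ge(1-y+y^2)\min\{1,x\}\ge\tfrac34\min\{1,x\}.
$$
Averaging the $n$ expressions in (17) with weights $\mu$ thus gives $\widehat\Psi(\hat w,\mu)\le32\gamma/3$ for every $\mu\in\mathcal P(\mathcal V)$.

The rounded vector $w$ satisfies $w\ge\hat w/2$, so $f(w)\le\sqrt2\,f(\hat w)$. Hence $\widehat\Psi(w,\mu)\le16\gamma$. By (18), $\Psi(w,\mu)\le17\gamma$ for all $\mu\in\mathcal N(\mathcal V)$.

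Apply Lemma 2 to the true distribution of $f(w)$, with $\alpha'=35\gamma=1/2$. Let $\Gamma$ be the event that the auxiliary variable is smaller than the resulting $y$. Then
$$
\mathbb P[\Gamma]=\mathbb E[y]\ge\tfrac12,\qquad\mathbb E[f_v(w)1_\Gamma]=\mathbb E[yf_v(w)]\le\tfrac12\quad\text{for all }v .
$$
This proves condition (a). Condition (b) holds with $M=16\kappa$ by Theorem 1, since $H\ge16\tau$. The bounds (15) follow from Theorem 3. ∎
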